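# Minimax Accuracy of the Normal Approximation in Quadratic Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart proved that quadratic $U$-statistics with kernels concentrating on the diagonal are asymptotically normal, conditionally on a binning of the data. We determine how close to normal *any* studentized estimator of the mean of such a statistic can be, if its standard error is of the same order. The kernel has square norm of order $k$, with $n\ll k\ll n^2$, and the responses have bounded conditional moments of order $q>2$. Under conditions on the size of the kernel and its mass near the diagonal, the minimax error is of exact order $(k/n^2)^{q/2-1}$ unconditionally. It is of exact order $(k/n^2)^{q/2-1}+\sqrt{(n+M)/k}$ conditionally on $2\le M\le k$ bins that are adapted to the kernel and have unknown probabilities. These rates hold for every $q>2$, in both Kolmogorov and total variation distance. The $U$-statistic itself can fail to attain them when $q>3$. They are attained by a randomized estimator built from the matching polynomial of the sample, with an arbitrarily small relative increase of the standard error.

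## 1. Introduction

Consider a random sample $Z_r=(X_r,Y_r)$, $r=1,\ldots,n$, from a distribution $P$ on $\mathcal X\times\mathbb R$, and a known symmetric kernel $K=K_n$ on $\mathcal X\times\mathcal X$. The statistic

$$U_n=\frac1{n(n-1)}\sum_{r\ne s}K(X_r,X_s)Y_rY_s$$

is unbiased for $\theta(P)=\mathrm E\,K(X_1,X_2)Y_1Y_2$. Suppose that $K$ has bounded operator norm and square $L_2$-norm of order $k=k_n$, where $n\ll k\ll n^2$. Then the degenerate part of $U_n$ dominates, and the standard deviation of $U_n$ is of the order

$$\sigma=\sqrt k/n .$$

Robins, Li, Tchetgen Tchetgen and van der Vaart [1] showed that $U_n$ is nevertheless asymptotically normal if $K$ concentrates near the diagonal and a Lyapounov condition of some order $q>2$ holds. Their limit is valid conditionally on the vector $I_n$ that records which of $M\lesssim n$ bins contains each $X_r$. They suggest using the limit to set confidence limits, and its conditional form to let the same observations serve several purposes.

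Both uses depend on the size of the approximation error, and neither requires the estimator to be $U_n$. We therefore ask for the smallest worst-case distance between the normal law and the conditional law of $(T-\theta)/S$, over all estimators $T$ and all standard errors $S$ of order $\sigma$. Under the conditions of Section 2 the answer is, up to constants,

$$r_n=\Bigl(\frac k{n^2}\Bigr)^{q/2-1}+1_{M\ge2}\,\sqrt{\frac{n+M}k}.\tag{1}$$

The case $M=1$ is the unconditional problem.

For the Haar kernel, the first term has the order of the Lyapounov quantity of [1] at the finest binning allowed there. For $M\lesssim n$, the second term has the order $\sqrt{n/k}$. Thus two quantities that [1] requires to vanish are lower bounds on the error of every procedure.

The first term keeps decreasing as $q$ passes 3. This is false for $U_n$, whose error can be of order $\sigma$ even for bounded responses. To attain (1) we use that the matching polynomial of the complete graph on a Poisson sample, with edge weights proportional to $K(X_r,X_s)Y_rY_s$, is an unbiased estimator of an exponential function of $\theta$. Fourier inversion turns it into an almost unbiased estimator of a *normal density* with mean $\theta$. After truncation of the largest weights, this estimated density is nonnegative up to an error of arbitrarily high order, so that we can sample from it.

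Central limit theorems for degenerate $U$-statistics with varying kernels were obtained in [2, 3]. Error bounds in terms of the fourth cumulant are given in [4, 5], and a functional limit theorem for the kernels of [1] in [6]. Recent Berry–Esseen bounds and examples of slow convergence can be found in [7, 8, 9]. These results concern a given statistic, and their lower bounds do not apply to other estimators. Edgeworth expansions for $U$-statistics with a shrinking bandwidth are derived in [10], in the regime where the linear part dominates. We know of no earlier lower bound over all estimators for the present problem, nor of a procedure that attains (1) for every $q$.

Several of our tools have precedents. Worst-case coverage error is the criterion of [11, 12], and uniform convergence to a limit law is known to restrict attainable rates [13]. Priors with random signs are standard for quadratic functionals [14, 15]. Correcting a pivot by estimated cumulants is classical [16]. Sampling from the positive part of a signed kernel is the device used by Lou, Bresler and Pananjady [17] to convert location experiments into Gaussian ones. The recursion that we use for the matching polynomial is that of Heilmann and Lieb [18].

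Section 2 states the lower and upper bounds. Section 3 gives applications, and Section 4 lists kernels that meet the conditions. The two theorems are proved in Sections 5 and 6, and the claims of Section 4 in an appendix.

We write $a\lesssim b$ for inequality up to a constant that depends on neither $n$ nor $P$, $a\asymp b$ if also $b\lesssim a$, and $a_n\ll b_n$ if $a_n/b_n\to0$. The standard normal density and distribution function are $\phi$ and $\Phi$. A sum $\sum^{\ne}$ runs over ordered tuples of distinct indices.

## 2. Main results

Throughout, $q>2$ and $B\ge1$ are fixed, and $n\ll k\ll n^2$. Thus $n^{-1/2}\ll\sigma\ll1$. Let $G$ be the law of $X_1$, and put

$$\mu(x)=\mathrm E(Y_1\mid X_1=x),\qquad \mu_p(x)=\mathrm E(|Y_1|^p\mid X_1=x),\qquad \kappa=\mathrm E\,K^2(X_1,X_2)Y_1^2Y_2^2 .$$

Let $\|K\|$ be the norm of the integral operator on $L_2(G)$ with kernel $K$. The model $\mathcal P_n$ consists of all $P$ such that

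$$\|K\|\le B,\quad \|K\|_\infty\le Bk,\quad \sup_x\int K^2(x,\cdot)\,dG\le Bk,\quad \sup_x\int|K(x,\cdot)|\,dG\le B\sqrt{k/n},\tag{2}$$

$$\|\mu_q\|_\infty\le B,\qquad \kappa\ge k/B.\tag{3}$$

The first two conditions in (2) also occur in [1]. The last two take the place of the conditions on partitions in that paper. By the Hoeffding decomposition, $\operatorname{var}U_n=2\kappa/n^2+O(1/n)\asymp\sigma^2$, uniformly on $\mathcal P_n$.

Fix a measurable partition $\mathcal X=\bigcup_{m=1}^M\mathcal X_m$, which may depend on $n$, and let $I_n$ list the indices of the sets containing $X_1,\ldots,X_n$. A *procedure* is a pair $(T,S)$ of possibly randomized statistics with $S>0$. Its error at $P$ is

$$\Delta_n(P)=\mathrm E_P\sup_x\Bigl|\Pr\nolimits_P\Bigl(\frac{T-\theta(P)}S\le x\Bigm| I_n\Bigr)-\Phi(x)\Bigr| .$$

Define $\Delta_n^*(P)\ge\Delta_n(P)$ in the same way with the total variation distance.

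For the lower bound the kernel must have some mass near the diagonal. Fix $B_0\ge1$ and a probability measure $G_0$, which may depend on $n$. We call a partition into sets $A_1,\ldots,A_{M'}$ *adapted* if

$$\max_jG_0(A_j)\le\frac{B_0}{M'}\wedge\frac12,\qquad \sum_j\int_{A_j}\int_{A_j}K\,dG_0\,dG_0\ge\frac1{B_0}.\tag{4}$$

**Theorem 2.1.** *Let $B\ge4B_0$. Suppose that $G_0$ satisfies (2) with constant $B_0$, that $\iint K^2\,dG_0\,dG_0\ge k/B_0$, and that some adapted partition has at least $k/B_0$ sets. For every $C>0$ there is $c>0$ such that the following holds for large $n$ and every procedure with*

$$\inf_{P\in\mathcal P_n}\Pr\nolimits_P(S\le C\sigma)\ge1/2.\tag{5}$$

*(i) For any partition defining $I_n$, including the trivial one,*

$$\sup_{P\in\mathcal P_n}\Delta_n(P)\ge c\,(k/n^2)^{q/2-1}.$$

*This is also true in the submodel with $G=G_0$.*

*(ii) If the partition defining $I_n$ is adapted and $M\le k$, then*

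$$\sup_{P\in\mathcal P_n}\Delta_n(P)\ge c\,\sqrt{(n+M)/k}.$$

*This is also true in the submodel with $|Y_1|=1$.*

A restriction such as (5) is needed, because adding a large amount of Gaussian noise makes any estimator nearly normal. The next theorem shows that very little noise suffices. It does not assume (4).

**Theorem 2.2.** *For every $\varepsilon>0$ there are procedures with $S\asymp\sigma$ and*

$$\inf_{P\in\mathcal P_n}\Pr\nolimits_P\bigl(S^2\le(1+\varepsilon)\operatorname{var}_PU_n\bigr)\to1$$

*that do not depend on the partition and have the following properties.*

*(i) For every finite partition, $\sup_{P\in\mathcal P_n}\Delta_n^*(P)\lesssim r_n$.*

*(ii) If $M=1$, then $\Delta^*_n(P)=O(\sigma^J)$ for every $J$, uniformly over the submodel with $|Y_1|\le B$.*

*Furthermore, suppose that the probabilities $p_m=G(\mathcal X_m)$ are known and $n\min_mp_m\gg\log n$. Then a modified procedure, with the same bounds on $S$, satisfies $\Delta_n^*(P)\lesssim(k/n^2)^{q/2-1}$ uniformly over the corresponding submodel.*

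**Corollary 2.1.** *Assume the conditions of Theorem 2.1, with $C$ sufficiently large. Let the partition be trivial, or adapted with $M\le k$. Then, with infima over the procedures that satisfy (5),*

$$\inf_{(T,S)}\sup_{P\in\mathcal P_n}\Delta_n(P)\asymp\inf_{(T,S)}\sup_{P\in\mathcal P_n}\Delta_n^*(P)\asymp r_n .$$

As in the main theorem of [1], the centering is at $\mathrm EU_n$ and the model imposes no smoothness. The least favourable distributions depend on $n$. We do not determine whether $U_n$ itself attains $r_n$ when $q\le3$.

## 3. Statistical applications

### 3.1. Estimating a collision probability

Let $X_1$ take the values $1,\ldots,k$ with probabilities $g_j\le B/k$. Take $Y_1=1$ and $K(x,x')=k1_{x=x'}$. Then $\theta=k\sum_jg_j^2$ is the integral of the square of a histogram density. Conditions (2) and (3) hold, since $\|K\|=k\max_jg_j$ and $\kappa=k^2\sum_jg_j^2\ge k$.

The statistic $U_n$ is an integer multiple of $2k/(n(n-1))$. Hence $(U_n-\theta)/\operatorname{sd}U_n$ lives on a lattice with span of order $\sigma$. Its distribution function is constant between successive lattice points, so its Kolmogorov distance to $\Phi$ is at least of order $\sigma$. In particular, the standardized $U$-statistic does not attain the unconditional rate $\sigma^{q-2}$ for any $q>3$.

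In contrast, if $n\ll k\le n^{2-\gamma}$ for some $\gamma>0$, then Theorem 2.2(ii) gives confidence limits $T+S\,\Phi^{-1}(\alpha)$ whose coverage differs from $\alpha$ by less than any power of $1/n$, uniformly in $\alpha$ and $g$.

### 3.2. Estimating the square norm of a regression function

Let $G$ be known, and let $K$ be an orthogonal projection in $L_2(G)$ that satisfies (2). Then $\theta=\int(K\mu)^2\,dG$. For smoothness $\beta<1/4$ the dimension used in [1] is $k=n^{2/(1+4\beta)}$. Under (3), Theorem 2.2 gives a pivot for $\theta$ with error

$$O\bigl(n^{-4\beta(q-2)/(1+4\beta)}\bigr).$$

The same error is attainable conditionally on $M\ll n/\log n$ bins of equal probability. Applied to residuals from an independent pilot estimator, provided they satisfy (3), this is a pivot for the projected loss that underlies the confidence sets of [19]. The approximation bias $\int\mu^2\,dG-\theta$ must be allowed for separately.

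### 3.3. The cost of conditioning

For $2\le M\le n$ we have $r_n\asymp\sigma^{q-2}+n^{-1/2}/\sigma$. The two terms move in opposite directions as $k$ increases, and balance at $k\asymp n^{2-1/(q-1)}$. Hence, in the setting of Corollary 2.1, the best conditional accuracy over all procedures and all choices of $k$ is

$$n^{-(q-2)/(2q-2)}.$$

This is $n^{-1/4}$ for three moments, and it never reaches $n^{-1/2}$.

## 4. Kernels

In this section $G_0$ is Lebesgue measure on $\mathcal X=[0,1]^d$. If (2) holds for $G_0$, then it holds, with a larger constant, for every $G$ with a bounded density.

### 4.1. Wavelets, splines and convolution

Call $K$ *local* if, for a fixed $C_0$,

$$\|K\|_\infty\le C_0k,\qquad K(x,x')=0\ \text{ for }\ \|x-x'\|_\infty>C_0k^{-1/d},\qquad \iint K\,dG_0\,dG_0\to1 .$$

This covers projections on bounded, compactly supported wavelets and the symmetrized spline quasi-interpolants of [1]. It also covers convolution, at bandwidth $k^{-1/d}$, with a bounded, even, compactly supported function of integral one.

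**Proposition 4.1.** *For local kernels there are $B_0$ and $c_0>0$ such that, for large $n$, the conditions of Theorem 2.1 on $G_0$ hold, and every partition into $2\le M\le c_0k$ congruent cubes is adapted.*

### 4.2. Fourier basis

For $d=1$ and odd $k$, let $K(x,x')=\sin(\pi k(x-x'))/\sin(\pi(x-x'))$.

**Proposition 4.2.** *If $k\ge n\log^2n$, then there is $B_0$ such that, for large $n$, the conditions of Theorem 2.1 on $G_0$ hold, and every partition into $2\le M\le k$ intervals of equal length is adapted.*

## 5. Proof of Theorem 2.1

Inner products in this section are in $L_2(G_0)$. Let $\Delta$ be the supremum of $\Delta_n(P)$ over the relevant submodel. We may assume $\Delta\le1/20$. Every distribution constructed below has $1/2\le dG/dG_0\le2$, $\mu_2\ge1$ and $\mu_q\le2$ for large $n$, and therefore belongs to $\mathcal P_n$.

We compare a distribution $P_0$ with a finite family $P_\omega$, where $\omega$ is chosen uniformly at random. Let $\bar P$ be the average of the measures $P_\omega^n$. For $0<\gamma\le C\sigma$ put

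$$\alpha=d_{TV}(P_0^n,\bar P)+\Pr\bigl(\theta(P_\omega)<\theta(P_0)+\gamma\bigr).$$

**Lemma 5.1.** *We have $2\Delta\ge\gamma/(21C\sigma)-\alpha$. If every density $dP_\omega/dP_0$ is positive and depends only on the bin containing $x$, then also*

$$2\Delta\ge\frac\gamma{7C\sigma}\Bigl(\frac13-\alpha\Bigr).$$

The first bound is useful only when $\alpha$ is small compared with $\gamma/\sigma$. In the second, $\alpha$ may be a constant. This difference is the cost of conditioning.

**Lemma 5.2.** *Let $A_1,\ldots,A_{M'}$ be adapted, and let $\zeta=\sum_j\omega_j1_{A_j}$ for independent fair signs $\omega_j$. Then $\mathrm E\langle g,\zeta\rangle^2\le B_0\langle g,g\rangle/M'$ for every $g\in L_2(G_0)$, and*

$$\Pr\bigl(\langle K\zeta,\zeta\rangle<1/(2B_0)\bigr)\lesssim (M')^{-q/2}.$$

### 5.1. Proof of part (i)

Take an adapted partition with $M'\ge k/B_0$, and let $\zeta$ be as in Lemma 5.2. For a constant $\Lambda\ge1$ put $y_0=(\Lambda/\sigma)^{1/2}$ and $p=y_0^{-q}$.

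Under all distributions, $X_1\sim G_0$, and independently of $X_1$ the response is a fair sign with probability $1-p$. Otherwise it equals $y_0$ times a fair sign under $P_0$, and $y_0\zeta(X_1)$ under $P_\omega$. Then

$$\theta(P_0)=0,\qquad \theta(P_\omega)=p^2y_0^2\langle K\zeta,\zeta\rangle .$$

The variables $(X_r,|Y_r|)_{r\le n}$ have the same law under $P_0^n$ and $\bar P$. Given these variables, the signs are independent and fair under both measures, unless two observations with $|Y_r|=y_0$ lie in the same set $A_j$. Hence

$$d_{TV}(P_0^n,\bar P)\le n^2p^2B_0/M'\le B_0^2p^2/\sigma^2 .$$

Take $\gamma=p^2y_0^2/(2B_0)$, which is $o(\sigma)$. As $k^{-q/2}\le\sigma^q$, Lemmas 5.1 and 5.2 give

$$2\Delta\ge\frac{p^2}{\sigma^2}\Bigl(\frac\Lambda{42CB_0}-B_0^2\Bigr)-O(\sigma^q).$$

Choose $\Lambda$ so that the bracket is positive. Since $p^2/\sigma^2=\Lambda^{-q}\sigma^{q-2}$, the claim follows. ∎

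### 5.2. Proof of part (ii)

*The case $M\le n$.* By (4) there is a union $E$ of bins with $1/4\le G_0(E)\le3/4$. After replacing $E$ by its complement if necessary, the bins in $E$ contribute at least $1/(2B_0)$ to the sum in (4). Averaging over signs shows that some function $\mu$, equal to $\pm1$ on each bin in $E$ and to zero elsewhere, satisfies $\langle K\mu,\mu\rangle\ge1/(2B_0)$.

Let $Y_1\in\{-1,1\}$ have conditional mean $\mu$. Let $X_1$ have law $G_0$ under $P_0$. Under a single alternative $P_1$, let it have $G_0$-density

$$1+a\Bigl(\frac{1_E}{G_0(E)}-\frac{1_{E^c}}{G_0(E^c)}\Bigr),\qquad a=\frac{c_1}{\sqrt n}.$$

Then $\theta(P_1)=(1+a/G_0(E))^2\theta(P_0)\ge\theta(P_0)+a/B_0$. The chi-square divergence of $P_1^n$ from $P_0^n$ is at most $e^{8c_1^2}-1$. For small $c_1$ and $\gamma=a/B_0$ we thus have $\alpha\le1/6$. The second bound of Lemma 5.1 gives $\Delta\gtrsim n^{-1/2}/\sigma=\sqrt{n/k}$.

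*The case $n<M\le k$.* Let $\zeta$ be as in Lemma 5.2 for the partition into bins, and put $\xi=\zeta-\langle\zeta,1\rangle$, so that $|\xi|\le2$. Let $Y_1=1$. Give $X_1$ the $G_0$-density $1$ under $P_0$ and $1+a\xi$ under $P_\omega$, where $a^2=c_1\sqrt M/n\to0$.

For an independent copy $\xi'$ of $\xi$ we have $\langle\xi,\xi'\rangle=\langle\zeta,\xi'\rangle$. Therefore

$$1+\chi^2(\bar P,P_0^n)=\mathrm E\bigl(1+a^2\langle\zeta,\xi'\rangle\bigr)^n\le\exp\Bigl(2n^2a^4\sum_mG_0(\mathcal X_m)^2\Bigr)\le e^{2c_1^2B_0}.$$

By Lemma 5.2 with $g=1$ and $g=K1$,

$$\theta(P_\omega)-\theta(P_0)=2a\langle K1,\xi\rangle+a^2\langle K\xi,\xi\rangle=a^2\langle K\zeta,\zeta\rangle+O_P(a/\sqrt M).$$

The remainder is $o_P(a^2)$, because $a^2M\ge c_1\sqrt n$. So the difference exceeds $\gamma=a^2/(4B_0)$ with probability tending to one. For small $c_1$ and large $n$ we have $\gamma\le C\sigma$ and $\alpha\le1/6$. Lemma 5.1 gives $\Delta\gtrsim a^2/\sigma\asymp\sqrt{M/k}$. ∎

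### 5.3. Proof of Lemma 5.1

Put $W=(T-\theta(P_0))/S$, and let $\mathcal D$ be the event $\{|W|\le3,\ S\le C\sigma\}$. The unconditional Kolmogorov distance is at most $\Delta_n(P)$. Hence $\Pr_0(\mathcal D)\ge\frac12-2\Phi(-3)-2\Delta\ge\frac13$. We also have

$$\frac17\int_{-4}^3\bigl(1\{W-\gamma/S\le x\}-1\{W\le x\}\bigr)\,dx\ge\frac\gamma{7C\sigma}1_{\mathcal D}.\tag{6}$$

Call $\omega$ good if $\theta(P_\omega)\ge\theta(P_0)+\gamma$. For good $\omega$, the inequality $W-\gamma/S\le x$ implies $(T-\theta(P_\omega))/S\le x$. Consequently

$$\Pr\nolimits_0(W-\gamma/S\le x)\le\Phi(x)+\Delta+\alpha,\qquad \Pr\nolimits_0(W\le x)\ge\Phi(x)-\Delta .$$

Taking expectations in (6) proves the first bound.

Under the additional assumption, the conditional law of $(T,S)$ given $I_n=i$ is the same under $P_0$ and every $P_\omega$. Let $\delta_0(i)$ be the conditional Kolmogorov error under $P_0$, and let $\delta_1(i)$ be the smallest such error among good $\omega$. (If no $\omega$ is good, the claim is trivial.) The conditional expectation of (6) gives

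$$\delta_0(i)+\delta_1(i)\ge\frac\gamma{7C\sigma}\Pr\nolimits_0(\mathcal D\mid I_n=i).$$

Let $\pi_0(i)=\Pr_0(I_n=i)$, and let $\pi_1(i)$ be the probability in the mixture that $\omega$ is good and $I_n=i$. Then $\sum_i(\pi_0-\pi_1)^+(i)\le\alpha$, and

$$2\Delta\ge\sum_i(\delta_0\pi_0+\delta_1\pi_1)(i)\ge\frac\gamma{7C\sigma}\sum_i\Pr\nolimits_0(\mathcal D\mid I_n=i)\,(\pi_0\wedge\pi_1)(i)\ge\frac\gamma{7C\sigma}\Bigl(\frac13-\alpha\Bigr).\qquad∎$$

### 5.4. Proof of Lemma 5.2

The first claim follows from $\langle g,1_{A_j}\rangle^2\le G_0(A_j)\int_{A_j}g^2\,dG_0$.

By (4), the mean of $\langle K\zeta,\zeta\rangle$ is at least $1/B_0$. The compression of $K$ to the span of the $1_{A_j}$ has rank at most $M'$ and norm at most $B_0$, so its square Hilbert–Schmidt norm is at most $B_0^2M'$. Therefore

$$\operatorname{var}\langle K\zeta,\zeta\rangle=2\sum_{i\ne j}\langle K1_{A_i},1_{A_j}\rangle^2\le2B_0^4/M'.$$

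A polynomial $F$ of degree two in fair signs satisfies $\|F\|_q\le(q-1)\|F\|_2$, by Bonami's inequality [20, Theorem 9.21]. Apply this to the centered quadratic form, and use Markov's inequality. ∎

## 6. Proof of Theorem 2.2

We first treat small kernels and a Poisson sample. Let $Z_1,\ldots,Z_N$ be the points of a Poisson process with finite intensity measure $\nu$. For a bounded symmetric kernel $f$ write $f_{rs}=f(Z_r,Z_s)$ and $d_r=\sum_{s\ne r}|f_{rs}|$, and put

$$\vartheta(f)=\frac12\iint f\,d\nu\,d\nu,\qquad v(f)=\frac12\iint f^2\,d\nu\,d\nu+\int\Bigl(\int f(z,\cdot)\,d\nu\Bigr)^2d\nu(z).$$

These are the mean and variance of $\sum_{r<s}f_{rs}$. We assume that

$$\|f\|_\infty\le\rho,\qquad \sup_z\int|f(z,\cdot)|\,d\nu\le\rho.\tag{7}$$

A *matching* is a possibly empty set of disjoint pairs from $\{1,\ldots,N\}$. The matching polynomial is

$$Q_f(w)=\sum_{\text{matchings }\mathcal M}w^{|\mathcal M|}\prod_{\{r,s\}\in\mathcal M}f_{rs}.$$

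Fix an even $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $L=\rho^{-1/12}$ define

$$\psi_f(t)=\frac1{2\pi}\int e^{-iut}\,Q_f(iu)\,e^{-u^2/2}\chi(u/L)\,du .$$

This function is real and integrable, has integral one, and can be computed without knowing $\nu$. For any real function $\psi$ with integral one, the probability density $\psi^\#=\psi^+/\int\psi^+$ satisfies

$$\|\psi^\#-\psi\|_1=2\int\psi^-.\tag{8}$$

The next three lemmas assume (7). In them $\eta\in(0,1)$, $A$ and $J$ are arbitrary fixed numbers, $\rho$ is sufficiently small, and the constants do not depend on $f$, $\nu$ or $\rho$.

**Lemma 6.1.** *If $v(f)\le1-\eta$, then*

$$\|\mathrm E\psi_f-\phi(\cdot-\vartheta(f))\|_1\lesssim\rho^J,\qquad \mathrm E\|\psi_f-\mathrm E\psi_f\|_1^2\lesssim v(f).$$

**Lemma 6.2.** *If $v(|f|)\le A$, then $\Pr(\max_rd_r>\sqrt\rho)\lesssim\rho^J$. Moreover, each of the sums $\sum^{\ne}f_{rs}^2$, $\sum^{\ne}f_{rs}f_{rt}$ and $\sum^{\ne}|f_{rs}f_{rt}|$ deviates from its mean by more than any fixed positive number with probability $O(\rho^J)$.*

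**Lemma 6.3.** *If $v(f)\le1-\eta$ and $v(|f|)\le A$, then $\mathrm E\int\psi_f^-\lesssim\rho^J$.*

### 6.1. Proof of Theorem 2.2

**Truncation.** Let $h(z,z')=K(x,x')yy'$. Let $y^*$ be the smallest of $1,2,4,\ldots$ that is at least $|y|$, so that $\mathrm E\bigl((Y_1^*)^q\mid X_1\bigr)\lesssim1$. Put

$$\delta=\frac{q-2}{2q^2},\qquad \ell=\sigma^{\delta-1},\qquad h_0=h\,1\{y^*y'^*\le\ell\},\qquad h_1=h-h_0 .$$

The choice of $\delta$ ensures that

$$\ell^{1-q}\le\sigma^{q-2},\qquad \ell^{(1-q/2)q}\le\sigma^{q-2},\qquad \ell^{1-q}\log\ell\lesssim\sigma^{q/2}.\tag{9}$$

For a symmetric kernel $g$ write $g1=\int g(\cdot,z)\,dP(z)$, and let $\bar g$ be the conditional expectation of $g$ given the bins of its two arguments. Define a seminorm by

$$[g]^2=n^{-2}\,\mathrm Eg^2+n^{-1}\,\mathrm E(g1)^2 .$$

It does not increase when $g$ is averaged over the responses or over bins. A $U$-statistic with kernel $g$, based on a fixed fraction of the sample, has variance $O([g]^2)$.

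We have $|h_1|\le|K|\ell^{1-q/2}(y^*y'^*)^{q/2}$ and $|\mathrm E(h_1\mid X_1,X_2)|\lesssim|K|\ell^{1-q}$. With (2), (3) and (9) it follows that

$$[\,|h|\,]\lesssim\sigma,\qquad [h_1]\lesssim\sigma\ell^{1-q/2},\qquad [\bar h_1]\lesssim\sigma^{q-1}.\tag{10}$$

The operator with kernel $K(x,x')\mu(x)\mu(x')$ has bounded norm, and $\bar h$ is its compression to a space of dimension at most $M$. Hence $\mathrm E\bar h^2\lesssim M$ and $\mathrm E(\bar h1)^2\lesssim1$. Together with (10) this gives

$$[\bar h_0]\lesssim\sqrt{n+M}/n+\sigma^{q-1}.\tag{11}$$

The functions $\mu^{(a)}(x)=\mathrm E(Y_11\{Y_1^*=2^a\}\mid X_1=x)$ are bounded by a multiple of $2^{a(1-q)}$. Thus

$$|\mathrm Eh_1|\le\sum_{2^{a+b}>\ell}\|K\|\,\|\mu^{(a)}\|_\infty\|\mu^{(b)}\|_\infty\lesssim\ell^{1-q}\log\ell\lesssim\sigma^{q/2}.\tag{12}$$

Let $V$ be the $U$-statistic with kernel $h_1$, based on a fixed fraction of the sample. The inequality of Giné, Latała and Zinn [21, (3.3)], with decoupling, bounds the $q$th absolute moment of a $U$-statistic with degenerate kernel $g$ by a multiple of

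$$n^{-q}(\mathrm Eg^2)^{q/2}+n^{1-3q/2}\,\mathrm E\bigl(\mathrm E(g^2\mid Z_1)\bigr)^{q/2}+n^{2-2q}\,\mathrm E|g|^q .$$

Apply this to the degenerate part of $V$. By Jensen's inequality its kernel may be replaced by $h_1$ in the bound, up to a constant. Rosenthal's inequality bounds the $q$th absolute moment of the linear part by a multiple of $[h_1]^q+n^{1-q}\mathrm E|h_11|^q$. Since $\mathrm E(h_1^2\mid Z_1)\lesssim kY_1^2$, $|h_11(z)|\lesssim|y|\sqrt{k/n}$ and $\mathrm E|h_1|^q\lesssim k^{q-1}$, we obtain

$$\mathrm E|V|^q\lesssim|\mathrm Eh_1|^q+[h_1]^q+\sigma^qn^{1-q/2}+\sigma^{2q-2}\lesssim\sigma^{2q-2}.\tag{13}$$

The last step uses (9), (10), (12), $q^2/2\ge2q-2$ and $n^{-1/2}\le\sigma$.

**The procedure.** Fix a small $\eta>0$. Split the sample into two blocks of size $\lfloor\eta n\rfloor$ and a main block containing the rest. Let $\lambda'=\eta n/2$ and $\lambda=(1-3\eta)n$. By taking independent Poisson numbers of observations, extract a Poisson process with intensity $\lambda'P$ from the first block and one with intensity $\nu=\lambda P$ from the main block.

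A block is too small with probability $O(e^{-cn})$, in which case we return $(T,S)=(0,\sigma)$. This probability is $O(\sigma^J)$ for every $J$. In the analysis we may therefore extend both blocks to infinite i.i.d. sequences.

1. From the first process compute $\lambda'^{-2}\sum^{\ne}h_0^2(Z_r,Z_s)$. Let $\hat\kappa$ be the nearest point in $[k/B,B^3k]$, an interval that contains $\kappa$. Put
$$s_0^2=\frac{2\hat\kappa}{(1-\eta)^3\lambda^2},\qquad s_1^2=\eta\sigma^2 .$$
2. Put $f=2h_0/(\lambda^2s_0)$ and $\rho=C_1\sigma^\delta$. Compute $\psi_f$ from the main process, and draw $\xi_0$ from $\psi_f^\#$.
3. Compute $V$ from the second block. Put $\psi_1(t)=(1+tV/s_1)\phi(t)$, and draw $\xi_1$ independently from $\psi_1^\#$.
4. Return $T=s_0\xi_0+s_1\xi_1$ and $S=(s_0^2+s_1^2)^{1/2}$.

We have $s_0\asymp s_1\asymp\sigma$. By (2), $\|f\|_\infty\lesssim\sigma\ell$ and $\int|f(z,\cdot)|\,d\nu\lesssim\ell/\sqrt n\le\sigma\ell$. So (7) holds for a constant $C_1$ that depends only on $B$ and $\eta$. By (10), $v(|f|)$ is bounded.

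Apply Lemma 6.2 to the first process and the kernel $h_0/(n^2\sigma)$. Since $\mathrm Eh_0^2=\kappa+o(k)$, it shows that $|\hat\kappa/\kappa-1|\le\eta$ outside an event of probability $O(\sigma^J)$, for every $J$. For small $\eta$ this gives the assertion about $S$.

From now on we condition on the first block and its Poisson process, with $|\hat\kappa/\kappa-1|\le\eta$. As $\mathrm E(h1)^2\lesssim1$ and $[h_1]=o(\sigma)$, for large $n$

$$v(f)=\frac{2\mathrm Eh_0^2}{\lambda^2s_0^2}+\frac{4\mathrm E(h_01)^2}{\lambda s_0^2}\le(1-\eta)^2+o(1)\le1-\eta .$$

Also $\vartheta(f)=\mathrm Eh_0/s_0$.

**The law of $\xi_0$.** By (8) and Lemmas 6.1 and 6.3, the law of $\xi_0$ is within $O(\sigma^J)$ of $N(\mathrm Eh_0/s_0,1)$ in total variation, for every $J$.

Now condition also on the size of the main process and on the bin indices of all observations. The points remain independent, and different pairs in a matching involve different points. Hence the conditional expectation of $Q_f$ is $Q_{\bar f}$, and that of $\psi_f$ is $\psi_{\bar f}$. The kernel $\bar f$ satisfies (7), with $\vartheta(\bar f)=\vartheta(f)$ and $v(\bar f)\le v(f)$. Apply Lemma 6.1 to $\bar f$ and Lemma 6.3 to $f$. By (11), the expected distance between the conditional law of $\xi_0$ and $N(\mathrm Eh_0/s_0,1)$ is at most a multiple of

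$$\sqrt{v(\bar f)}+\sigma^J\lesssim[\bar h_0]/\sigma+\sigma^J\lesssim\sqrt{(n+M)/k}+\sigma^{q-2},$$

for $J\ge q-2$.

**The law of $\xi_1$.** Because $(1+a)^-\le|a|^q$, inequality (13) gives $\mathrm E\int\psi_1^-\lesssim\sigma^{q-2}$. By Taylor's formula in $L_1$ and (12),

$$\|\mathrm E\psi_1-\phi(\cdot-\mathrm Eh_1/s_1)\|_1\lesssim(\mathrm Eh_1/s_1)^2\lesssim\sigma^{q-2}.$$

The variable $\mathrm E(V\mid I_n)$ is a $U$-statistic with kernel $\bar h_1$, so by (10)

$$\mathrm E\|\mathrm E(\psi_1\mid I_n)-\mathrm E\psi_1\|_1\lesssim[\bar h_1]/\sigma\lesssim\sigma^{q-2}.$$

Thus, for every partition, the conditional law of $\xi_1$ has expected distance $O(\sigma^{q-2})$ from $N(\mathrm Eh_1/s_1,1)$.

**Conclusion.** Under each of these conditionings $S$ is fixed, and $\xi_0$ and $\xi_1$ are independent. If they had exactly the two normal laws, then $T$ would be $N(\theta,S^2)$. Total variation errors are subadditive over independent coordinates, and their expectation does not increase when the conditioning is reduced to $I_n$. This proves (i), where for $M=1$ we use the first bound for $\xi_0$.

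If $|Y_1|\le B$, then $h_1=0$ almost surely for large $n$. Then $\xi_1$ is exactly standard normal, and (ii) follows.

Finally let the $p_m$ be known. Form the main process by drawing independent $N_m\sim\text{Poisson}(\lambda p_m)$ and taking the first $N_m$ observations of the block that fall in $\mathcal X_m$. Do the same in the first block with $\lambda'$. For the extended blocks this gives Poisson processes with the same intensities as before, which are now independent of $I_n$. So the first bound for $\xi_0$ holds conditionally on $I_n$. By Chernoff's bounds, the actual blocks are too small with probability $O(\sum_me^{-cnp_m})$, which is $O(\sigma^J)$ for every $J$. ∎

### 6.2. Moments of the matching polynomial

We use the Mecke formula $\mathrm E\sum^{\ne}g(Z_{r_1},\ldots,Z_{r_j})=\int g\,d\nu^j$, valid for integrable $g$ [22, Chapter 4].

**Lemma 6.4.** *Under (7), for complex $w$ with $\rho|w|<1$,*

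$$\mathrm EQ_f(w)=e^{w\vartheta(f)},\qquad \mathrm E\bigl|Q_f(w)e^{-w\vartheta(f)}\bigr|^2\le\exp\Bigl(\frac{v(f)|w|^2}{1-\rho|w|}\Bigr).$$

*Proof.* A matching with $j$ pairs corresponds to $2^jj!$ ordered tuples. So the coefficient of $w^j$ in $Q_f$ has mean $\vartheta(f)^j/j!$.

The product $Q_f(w)Q_f(\bar w)$ is a sum over pairs consisting of a red and a blue matching. Their union is a coloured multigraph whose components are alternating paths and alternating even cycles. A common edge counts as a cycle of length two.

For an isomorphism type $\Gamma$, let $I(\Gamma)$ be the integral, with respect to $\nu$ at every vertex, of the product of $wf$ over red edges and $\bar wf$ over blue edges. By the Mecke formula, the copies of $\Gamma$ contribute $I(\Gamma)/|\operatorname{Aut}\Gamma|$ to the expectation. The integral factorizes over components, and $m$ components of the same type give an extra factor $m!$ in $|\operatorname{Aut}\Gamma|$. Hence

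$$\mathrm E|Q_f(w)|^2=\exp\sum_{\Gamma\text{ connected}}\frac{I(\Gamma)}{|\operatorname{Aut}\Gamma|}.$$

The two single edges contribute $(w+\bar w)\vartheta(f)$ to the exponent. Let $F$ be the operator on $L_2(\nu)$ with kernel $f$. By (7) and Schur's test, $\|F\|\le\rho$. The types with $j\ge2$ edges are as follows.

- For even $j$ there is one path, with trivial automorphism group. For odd $j$ there are two paths, each with two automorphisms. In both cases the total contribution is at most $|w|^j|\langle F^j1,1\rangle_\nu|\le|w|^j\rho^{j-2}\|F1\|_\nu^2$ in modulus.
- For even $j$ there is one cycle, with $j$ automorphisms. It contributes at most $|w|^j\operatorname{tr}(F^j)/j\le\frac12|w|^j\rho^{j-2}\iint f^2\,d\nu\,d\nu$.

Together these give at most $v(f)|w|^j\rho^{j-2}$, and summing over $j\ge2$ proves the inequality. The same calculation for $|f|$ and $|w|$ shows that all the series converge absolutely. ∎

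### 6.3. Proof of Lemma 6.1

For a function $F$ analytic near the disc $|w|\le2L$, and $\eta/2\le\tau^2\le2$, put

$$\mathcal T_\tau F(t)=\frac1{2\pi}\int e^{-iut}F(iu)e^{-\tau^2u^2/2}\chi(u/L)\,du .$$

By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|\psi\|_1^2\lesssim\int(|\hat\psi|^2+|\hat\psi'|^2)$. By Parseval's identity, $|F(iu)|^2+|F'(iu)|^2$ is at most the average of $|F|^2$ over the unit circle around $iu$. Hence, for a possibly random $F$,

$$\mathrm E\|\mathcal T_\tau F\|_1^2\lesssim\int_{-L}^L(1+u^2)e^{-\tau^2u^2}\sup_{|w|\le|u|+1}\mathrm E|F(w)|^2\,du.\tag{14}$$

If $F$ is a polynomial with bounded degree and coefficients, the same $L_1$ inequality shows that omitting $\chi$ changes $\mathcal T_\tau F$ by $O(e^{-cL^2})$ in $L_1$.

By Lemma 6.4, $\mathrm E\psi_f(\vartheta(f)+\cdot)=\mathcal T_11$. This is within $O(e^{-cL^2})$ of $\phi$, which proves the first claim.

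Next, $\psi_f-\mathrm E\psi_f$ is a translate of $\mathcal T_1F$ for $F(w)=Q_f(w)e^{-w\vartheta(f)}-1$. For $|w|\le2L$ and small $\rho$, Lemma 6.4 and the inequality $e^a-1\le ae^a$ give

$$\mathrm E|F(w)|^2\le2v(f)|w|^2e^{(1-\eta/2)|w|^2}.$$

Inserting this in (14) with $\tau=1$ proves the second claim. ∎

### 6.4. Proof of Lemma 6.2

For a connected multigraph without loops that has $j\ge2$ edges,

$$\int\prod_{\text{edges }\{r,s\}}|f(z_r,z_s)|\prod_{\text{vertices }r}d\nu(z_r)\le2A\rho^{j-2}.\tag{15}$$

To see this, order the edges so that every initial segment is connected, and remove all but the first two in reverse order. If an edge introduced a new vertex, integrate out that vertex. Otherwise bound the edge by $\|f\|_\infty$. By (7), each removal costs a factor at most $\rho$. The remaining double edge or path has integral at most $2v(|f|)$.

By the Mecke formula, $\mathrm E\sum_rd_r^j$ is a finite sum of integrals of the form (15). Markov's inequality gives $\Pr(\max_rd_r>\sqrt\rho)\lesssim\rho^{j/2-2}$, for every $j\ge2$.

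Each of the three sums in the lemma runs over the copies of a connected multigraph with two edges. By the Mecke formula, its $j$th moment is a sum of integrals, one for each way of identifying vertices from different members of $j$ such copies. These integrals factorize over connected components. By the relation between moments and cumulants, the $j$th cumulant is therefore the sum over the identifications that give a connected graph.

By (15), this cumulant is $O(\rho^{2j-2})$, and hence $O(\rho^j)$ for $j\ge2$. So the central moment of order $2j$ is $O(\rho^{2j})$, and Markov's inequality completes the proof. ∎

### 6.5. Proof of Lemma 6.3

Put

$$W=\sum_{r<s}f_{rs},\qquad \hat v=\tfrac12\sum\nolimits^{\ne}f_{rs}^2+\sum\nolimits^{\ne}f_{rs}f_{rt},\qquad D=\sum_rd_r^2 .$$

Then $\mathrm E\hat v=v(f)$ and $\mathrm ED\le2A$. By Lemma 6.2, the event

$$\mathcal E=\{\max_rd_r\le\sqrt\rho,\quad D\le2A+1,\quad |\hat v-v(f)|\le\eta/2\}$$

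fails with probability $O(\rho^{2J})$. By Lemma 6.1, $\mathrm E\|\psi_f\|_1^2$ is bounded. So by the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $O(\rho^J)$ to $\mathrm E\int\psi_f^-$. It remains to bound $\int\psi_f^-$ on $\mathcal E$.

Let $|w|\le R_0=1/(4\sqrt\rho)$. For a set $\mathcal V$ of vertices, let $Q_{\mathcal V}$ be the matching polynomial of the induced graph. Classifying matchings by the partner of $r\in\mathcal V$ gives

$$Q_{\mathcal V}=Q_{\mathcal V-r}+w\sum_{s\in\mathcal V-r}f_{rs}Q_{\mathcal V-r-s}.$$

By induction on $|\mathcal V|$, no $Q_{\mathcal V}(w)$ vanishes, and the ratios $R_{\mathcal V,r}=Q_{\mathcal V}/Q_{\mathcal V-r}$ satisfy

$$R_{\mathcal V,r}-1=w\sum_{s\in\mathcal V-r}\frac{f_{rs}}{R_{\mathcal V-r,s}},\qquad |R_{\mathcal V,r}-1|\le2|w|d_r\le\tfrac12 .$$

It follows that $|1/R_{\mathcal V-r,s}-1|\le4|w|d_s$. As $|\log(1+z)-z|\le|z|^2$ for $|z|\le\frac12$,

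$$\Bigl|\log R_{\mathcal V,r}-w\sum_{s\in\mathcal V-r}f_{rs}\Bigr|\le4|w|^2\Bigl(d_r^2+\sum_{s\ne r}|f_{rs}|d_s\Bigr).$$

Take $\mathcal V=\{1,\ldots,r\}$ and sum over $r$. This gives an analytic logarithm of $Q_f$ with

$$|\log Q_f(w)-wW|\le8D|w|^2,\qquad |w|\le R_0 .$$

The coefficient of $w^2$ in $Q_f$ is $(W^2-\hat v)/2$. Therefore

$$\log Q_f(w)=wW-\tfrac12\hat vw^2+H(w),\qquad H(w)=\sum_{j\ge3}a_jw^j,$$

where $|a_j|\le8DR_0^{2-j}$ by Cauchy's estimates. For small $\rho$ this gives $|H(w)|\le64D$ on $|w|\le\rho^{-1/6}$. Applying Cauchy's estimates again,

$$e^{H(w)}=1+\sum_{j\ge3}c_jw^j,\qquad c_j\in\mathbb R,\quad |c_j|\le e^{64D}\rho^{j/6}.$$

For fixed $m\ge3$, the terms with $j>m$ sum to $O(\rho^{m/12})$ on $|w|\le2L$.

Put $\tau^2=1-\hat v$, which lies in $[\eta/2,2]$. Then $\psi_f(W+\cdot)=\mathcal T_\tau e^H$. Apply (14), for the given sample, to the terms with $j>m$, and omit $\chi$ in the others. With $\phi_\tau$ the $N(0,\tau^2)$ density, we find that $\psi_f(W+\cdot)$ is within $O(\rho^{m/12})$ in $L_1$ of

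$$\phi_\tau+\sum_{j=3}^m(-1)^jc_j\phi_\tau^{(j)}=(1+p)\phi_\tau .$$

Here $p$ is a real polynomial with $|p(t)|\lesssim\sqrt\rho\,(1+|t|)^m$. Since $(1+p)^-\le|p|^m$, the negative part of $(1+p)\phi_\tau$ has integral $O(\rho^{m/2})$. Choosing $m\ge12J$ completes the proof. ∎

## 7. Appendix: proofs for Section 4

*Proof of Proposition 4.1.* The bounds on the size and support of $K$ give $\sup_x\int|K(x,\cdot)|\,dG_0\lesssim1$ and $\sup_x\int K^2(x,\cdot)\,dG_0\lesssim k$. With Schur's test this proves (2). The support of $K$ has measure $O(1/k)$ and the integral of $K$ tends to one, so $\iint K^2\,dG_0\,dG_0\gtrsim k$ by the Cauchy–Schwarz inequality.

If $x$ and $x'$ lie in different cubes and $K(x,x')\ne0$, then $x$ is within $C_0k^{-1/d}$ of a face of its cube. Such points have measure $O((M/k)^{1/d})$. So the sum in (4) is $1+o(1)+O((M/k)^{1/d})$, which is at least $1/2$ for $M\le c_0k$, small $c_0$ and large $n$. The finest of these partitions has of the order $k$ sets. ∎

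*Proof of Proposition 4.2.* The operator is the orthogonal projection on the frequencies $|j|\le(k-1)/2$. Thus $\|K\|=1$, $\|K\|_\infty=k$ and $\int K^2(x,\cdot)\,dG_0=k$. Also $\int|K(x,\cdot)|\,dG_0\lesssim\log k\lesssim\sqrt{k/n}$.

The indicator of an interval of length $1/M$ has Fourier coefficients of modulus at least $2/(\pi M)$ at the frequencies $|j|\le(M-1)/2$. There are at least $M/2$ of these. Hence the sum in (4) is at least $2/\pi^2$ for $2\le M\le k$. ∎
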